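# Wrong Limits of the k-NN Kernel Regression Estimate with Rough Kernels under Arbitrarily Fast α-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the possible limits of the k-nearest neighbours kernel regression estimate at a fixed point, when the data are α-mixing and the kernel is only known to lie between two positive multiples of $1_{[0,1]}$. Suppose that $k$ grows polynomially, the small ball probability is of polynomial type, pairs of distances have densities, and the conditional law of the response is continuous with locally bounded moments. Under every sufficiently fast mixing rate, the possible almost complete limits then form exactly the interval between two explicit expectiles of the response. For a non-degenerate response, consistency is therefore guaranteed if and only if the kernel agrees almost everywhere with a Riemann integrable function. No such restriction arises for a deterministic bandwidth or for β-mixing data. For small ball probabilities of exponential type we obtain wrong limits with kernels that are smooth on $[0,1)$. We also show that continuity of the kernel guarantees no convergence rate. The examples are built from Riesz products and are ρ-mixing at any prescribed rate.

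## 1 Introduction

This paper asks how far results on the Nadaraya–Watson estimate carry over to the k-nearest neighbours (k-NN) kernel estimate when the data are α-mixing. Müller and Dippon [15] state almost complete convergence of the functional k-NN kernel estimate, with a rate, under a sufficiently fast arithmetic mixing rate. Their kernels include all those with $C_11_{[0,1]}\le K\le C_21_{[0,1]}$, a standard class in functional regression [11].

We show that no α-mixing rate suffices for this class, and we find the exact size of the defect. For example, let $X$ be uniform on $[0,1]$ and let $Y$ be an independent random sign, so that the regression function is zero. Let $K=1_{[0,1]}+1_{\mathcal C}$, where $\mathcal C$ is the Smith–Volterra–Cantor set of measure $1/2$. There is a stationary sequence with this marginal law, mixing as fast as one wishes, on which the k-NN kernel estimate at $0$ converges almost completely to $1/5$ for every $k\sim n^\gamma$, $0<\gamma<1$. On the same sequence the Nadaraya–Watson estimate converges to $0$. All hypotheses of Theorems 3.3 and 3.4 of [15] hold, so these theorems need a further condition on the kernel. Their proofs use a lemma which requires the weights to increase with the bandwidth. Our examples do not concern non-increasing kernels.

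This monotonicity argument goes back to Moore and Yackel [14] and Collomb [7]. Lu and Cheng [13] applied it to mixing data and Burba et al. [6] to independent functional data. For independent data, Dony and Einmahl [10] handle random bandwidths by empirical process methods instead. More recently, Gao et al. [12] controlled the k-NN radius under α-mixing, and Bouka [4] treated dependent functional fields with uniform weights and errors independent of the design. In our examples the radius is asymptotically the same as for independent data. The bias comes from its fine dependence on the other observations.

The closest results that we know concern U-statistics. Aaronson et al. [1] proved the strong law for a bounded kernel if the kernel is almost everywhere continuous or the sequence is β-mixing. Their bounded counterexample, and those of Dehling et al. [8], are orbits of the doubling map, which are not α-mixing. Dehling and Wendler [9] impose a continuity condition for α-mixing data that is not needed for β-mixing data. Talagrand [18] related Riemann integrability of a function to the behaviour of its translates. Sequences that are ρ-mixing but not β-mixing have long been known, see [5]. What we add is a construction that adapts such a sequence to a given kernel, marginal law and mixing rate, and attains the largest possible bias.

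Section 2 fixes the notation and the assumptions, and Section 3 states the results. Section 4 contains the tools, including the construction of the sequence. The theorems are proved in Section 5. Section 6 discusses examples, the local median and U-statistics.

## 2 Method and Assumptions

Let $(E,d)$ be a semi-metric space and fix $x\in E$. We assume that $E$ carries a standard Borel σ-algebra for which $d(x,\cdot)$ is measurable. This covers every continuous semi-metric on a separable Banach space. Let $(X_i,Y_i)$ be a strictly stationary sequence in $E\times\mathbb R$ whose terms are distributed as $(X,Y)$. Put
$$D=d(x,X),\qquad D_i=d(x,X_i),\qquad F(h)=\mathrm P(D\le h),\qquad Q(v)=\inf\{h:F(h)\ge v\}.$$
Let $H$ be the $k$-th smallest of $D_1,\dots,D_n$. The Nadaraya–Watson estimate and the k-NN kernel estimate are
$$\hat m_h(x)=\frac{\sum_{i=1}^nY_iK(D_i/h)}{\sum_{i=1}^nK(D_i/h)},\qquad \hat m_{\text{k-NN}}(x)=\hat m_H(x),$$
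with $0/0=0$.

Events $A_n$ hold *almost completely* (a.co.) if $\sum_n\mathrm P(A_n^c)<\infty$. We write $T_n\to t$ a.co. if $|T_n-t|\le\varepsilon$ holds a.co. for every $\varepsilon>0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the following conditions.

**(F)** $F(h)>0$ for all $h>0$, and $D$ has a Lebesgue density $f$ that is bounded on compact subsets of $(0,\infty)$.

Under (F), $Q$ is strictly increasing on $(0,1)$, $F(Q(v))=v$, and $Q(v)\to0$ as $v\to0$. Let $\mu_h$ be the law of $D/h$ given $D\le h$. We distinguish two types of behaviour as $h\to0$.

**(F1)** *Polynomial type:* $hf(h)/F(h)\to\tau\in(0,\infty)$.

**(F2)** *Exponential type:* $F(uh)/F(h)\to0$ for every $u\in(0,1)$.

Under (F1), integration of $f/F$ gives $F(uh)/F(h)\to u^\tau$. The density of $\mu_h$ therefore converges pointwise, and $\mu_h$ tends in total variation to $\mu(du)=\tau u^{\tau-1}du$ on $[0,1]$. Under (F2), $\mu_h$ tends weakly to $\mu=\delta_1$.

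**(K)** $K$ is a Borel function with $C_11_{[0,1]}\le K\le C_21_{[0,1]}$, where $0<C_1<C_2<\infty$.

**(M)** The conditional law $G_{x'}$ of $Y$ given $X=x'$ tends weakly to $G:=G_x$ as $d(x,x')\to0$. Each absolute moment of $G_{x'}$ is bounded on some ball around $x$.

The regression function at $x$ is $m(x)=\int y\,dG(y)$. We identify laws on $\mathbb R$ with their distribution functions.

**(B)** $k=k_n$ satisfies $k/n\to0$ and $k\ge cn^\gamma$ for some $\gamma\in(0,1)$.

Let $\alpha(j)$, $\beta(j)$ and $\rho(j)$ be the coefficients of strong mixing, absolute regularity and maximal correlation between the whole past up to time $0$ and the whole future from time $j$. Recall that $\alpha(j)\le\min\{\beta(j),\rho(j)\}$, see [5].

**(A)** $\alpha(j)\le Cj^{-b}$ for some $b>2/\gamma-1$.

**(P)** For $i\neq j$, the pair $(D_i,D_j)$ has a Lebesgue density.

Condition (P) excludes ties and ensures that the ratios $D_i/D_j$ avoid any given null set.

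For $u\in[0,1]$ define the essential envelopes
$$\overline K(u)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{[u-\delta,u+\delta]\cap[0,1]}K,\qquad \underline K(u)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,inf}_{[u-\delta,u+\delta]\cap[0,1]}K,$$
and let both vanish for $u>1$. On $[0,1]$ they are upper and lower semicontinuous respectively, and $\underline K\le K\le\overline K$ almost everywhere. Under (F1) or (F2), put
$$U=\int\overline K\,d\mu,\qquad L=\int\underline K\,d\mu .$$

Finally, for $\theta>0$ let $e(\theta)$ be the unique zero of the strictly decreasing function
$$t\mapsto\theta\int(y-t)_+\,dG(y)-\int(t-y)_+\,dG(y).$$
This is the expectile of $G$ of level $\theta/(1+\theta)$ [16]. We have $e(1)=m(x)$, and $e$ is strictly increasing unless $G$ is a point mass. For $\theta\ge1$ set
$$\mathcal I(\theta)=[\,e(1/\theta),\,e(\theta)\,].$$
Expectiles appear because they are the extreme weighted means for weights of bounded ratio, see [3].

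## 3 Almost Complete Limits and Absence of a Convergence Rate

For comparison, we begin with two situations in which the kernel needs no regularity. Part (a) is of a standard kind, see [11].

**Theorem 3.1.** *Assume (F), (K), (M) and (A).*

*(a) If $h_n$ is deterministic and $nF(h_n)$ satisfies (B) in place of $k$, then $\hat m_{h_n}(x)\to m(x)$ a.co.*

*(b) If (B) holds and $\beta(j)\le Cj^{-b}$ with $b>2/\gamma-1$, then $\hat m_{\text{k-NN}}(x)\to m(x)$ a.co.*

Under α-mixing alone, the following remains true for the k-NN kernel estimate.

**Theorem 3.2.** *Assume (F), (K), (M), (B), (A), (P), and either (F1) or (F2). Then*
$$\operatorname{dist}\big(\hat m_{\text{k-NN}}(x),\,\mathcal I(U/L)\big)\to0\quad\text{a.co.}$$

The main result says that, in the polynomial case, no mixing rate removes any point from this interval.

**Theorem 3.3.** *Let the law of $(X,Y)$ satisfy (F), (F1) and (M), and let $K$ satisfy (K). Let $t\in\mathcal I(U/L)$, and let $a_1,a_2,\dots$ be arbitrary positive numbers. Then there is a strictly stationary sequence with this marginal law and the following properties.*

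*(i) $\alpha(j)\le\rho(j)\le a_j$ for all $j\ge1$.*

*(ii) Condition (P) holds, and for all $i\ne j$ and $h>0$,*
$$\mathrm P(D_i\le h,\,D_j\le h)=F(h)^2,\qquad \mathrm E\big[|Y_iY_j|\mid X_i,X_j\big]\le C\,\mathrm E\big[|Y_i|\mid X_i\big]\,\mathrm E\big[|Y_j|\mid X_j\big].$$

*(iii) $\hat m_{\text{k-NN}}(x)\to t$ a.co. for every sequence $k$ satisfying (B).*

If $\mathrm E[|Y|\mid X]$ is bounded, (ii) gives the joint distribution condition (D1) of [15] in its strongest form, $\varepsilon_1=1$.

**Corollary 3.4.** *Assume (F), (F1), (K), (M) and (B), and suppose that $G$ is not a point mass. Fix positive numbers $a_j=O(j^{-b})$ with $b>2/\gamma-1$. Consider all strictly stationary sequences with the given marginal law that satisfy (P) and $\alpha(j)\le a_j$. The following are equivalent.*

1. *$\hat m_{\text{k-NN}}(x)\to m(x)$ a.co. for all these sequences.*
2. *$\hat m_{\text{k-NN}}(x)\to m(x)$ in probability for all these sequences.*
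3. *On $[0,1]$, $K$ agrees almost everywhere with a Riemann integrable function.*

In the exponential case, Theorem 3.2 gives consistency as soon as $K$ has a left limit at $1$. Riemann integrability is no longer sufficient.

**Theorem 3.5.** *Let the law of $(X,Y)$ satisfy (F), (F2) and (M). Let $0<C_1<C_2$, $t\in\mathcal I(C_2/C_1)$ and $a_j>0$. There are a kernel satisfying (K), infinitely differentiable on $[0,1)$, and a strictly stationary sequence with the given marginal law and properties (i) and (ii), such that*
$$\hat m_{\text{k-NN}}(x)\to t\quad\text{a.co.}$$
*for every $k$ that satisfies (B) and $k\le n/\log n$ for large $n$.*

By Theorem 3.2, the interval $\mathcal I(C_2/C_1)$ cannot be enlarged.

The last theorem concerns rates. Let $\mathcal K$ be the complete metric space of continuous functions $[0,1]\to[C_1,C_2]$ with the supremum distance. We extend its elements by zero.

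**Theorem 3.6.** *Let the law of $(X,Y)$ satisfy (F) and (M), with $G$ not a point mass, and let $a_j>0$. There is a strictly stationary sequence with this marginal law and properties (i) and (ii) for which the following holds. For every $k$ satisfying (B) and every positive sequence $r_n\to0$, the kernels $K\in\mathcal K$ with*
$$\limsup_{n\to\infty}\mathrm P\big(|\hat m_{\text{k-NN}}(x)-m(x)|>r_n\big)=1$$
*contain a dense $G_\delta$ subset of $\mathcal K$.*

This applies in particular to a constant regression function and a bounded response. Hence the rate in [15, Theorem 3.4] cannot be recovered by adding continuity of the kernel on $[0,1]$ and faster mixing.

## 4 Technical Tools

We use the following case of Rio's Fuk–Nagaev inequality. It does not require stationarity.

**Lemma 4.1** (Rio [17], Theorem 6.2)**.** *Let $W_1,\dots,W_n$ be centred, with $|W_i|\le1$ and $\alpha(j)\le c_0j^{-b}$, $b>1$. Let $s^2\ge\sum_{i,j}|\operatorname{Cov}(W_i,W_j)|$. For $\lambda>0$ and $r\ge1$,*
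$$\mathrm P\Big(\Big|\sum_{i=1}^nW_i\Big|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}{rs^2}\Big)^{-r/2}+C\,n\,r^b\lambda^{-b-1},$$
*where $C$ depends only on $c_0$ and $b$.*

From now on, $h_n^*=Q(2k/n)$.

**Lemma 4.2.** *Assume (F), (M) and (B). Let $(X_i,Y_i)$ be a fixed function of $Z_i$, where $(Z_i)$ is strictly stationary and satisfies (A).*

*(a) For each $\delta>0$, almost completely $|Y_i|\le n^\delta$ for all $i\le n$ with $D_i\le h_n^*$.*

*(b) If $W_{n,i}=w_n(Z_i)$ and $|W_{n,i}|\le C(1+|Y_i|)1_{\{D_i\le h_n^*\}}$, then $k^{-1}\sum_{i\le n}(W_{n,i}-\mathrm EW_{n,i})\to0$ a.co. Here $k$ need not be an integer.*

*(c) $nF(H)/k\to1$ a.co. In particular, $H\le h_n^*$ a.co.*

*Proof.* Since $h_n^*\to0$, part (a) follows from (M) and Markov's inequality.

For (b), choose $\delta>0$ with $(\gamma-\delta)(b+1)>2$ and $\gamma(b+1)-1>2b\delta$. By (a) we may replace $W_{n,i}$ by $W'_i=W_{n,i}1_{\{|Y_i|\le n^\delta\}}$. By (M), the resulting change in the expectation decays faster than every power of $n$. The covariance inequality for bounded variables gives
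$$|\operatorname{Cov}(W'_i,W'_j)|\le Cn^{2\delta}\min\{k/n,\,|i-j|^{-b}\}.$$
These terms sum to at most $s^2=Cn^{1+2\delta}(k/n)^{1-1/b}$, and
$$k^2/s^2\ge c\,n^{(\gamma(b+1)-1)/b-2\delta},$$
a positive power of $n$. Apply Lemma 4.1 to $(W'_i-\mathrm EW'_i)/(Cn^\delta)$ with $\lambda=c\varepsilon kn^{-\delta}$. The first term of the bound is summable for a large fixed $r$. The second is $O(n^{1-(\gamma-\delta)(b+1)})$, which is summable as well.

For (c), apply (b) to the indicators of $\{D_i\le Q((1\pm\varepsilon)k/n)\}$. ∎

We now prepare the construction. Let $\mathcal D_p$ be the σ-algebra on $(0,1)$ generated by the dyadic intervals of length $2^{-p}$. For integers $p<q$, a *digit copula with range $(p,q]$* is a function $\phi\ge0$ on $(0,1)^2$ with two properties:

- it is $\mathcal D_q\otimes\mathcal D_q$-measurable;
- when either variable is fixed, it has mean $1$ in the other variable over every dyadic interval of length $2^{-p}$.

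Such a density couples only the binary digits in positions $p+1,\dots,q$ of two uniform variables. Put
$$\kappa(v,w)=K\Big(\frac{Q(v)}{Q(w)}\Big),\qquad\kappa^+(v,w)=\overline K\Big(\frac{Q(v)}{Q(w)}\Big),\qquad\kappa^-(v,w)=\underline K\Big(\frac{Q(v)}{Q(w)}\Big).$$
The next lemma shows that a coupling of arbitrarily remote digits makes the kernel act like either envelope.

**Lemma 4.3.** *Assume (F) and (K). Let $\eta>0$, $p_0\in\mathbb N$ and $\sigma,\sigma'\in\{+,-\}$. There is a digit copula $\phi$ with range $(p,q]$, $p\ge p_0$, equal to $1$ on the diagonal dyadic squares of side $2^{-p}$, such that*
$$\int\Big|\int\big(\phi(v,w)\kappa(v,w)-\kappa^\sigma(v,w)\big)dv\Big|\,dw\le\eta,\qquad \int\Big|\int\big(\phi(w,v)\kappa(v,w)-\kappa^{\sigma'}(v,w)\big)dv\Big|\,dw\le\eta. \tag{1}$$

*Proof.* Fix $p\ge p_0$ with $5C_22^{-p}\le\eta/2$. Put $\phi=1$ on the dyadic squares of side $2^{-p}$ that lie on the diagonal or touch the boundary of the unit square. They contribute at most $\eta/2$ to each integral.

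The functions $\kappa$ and $\kappa^\pm$ vanish for $v>w$. The two inequalities therefore involve $\phi$ on opposite sides of the diagonal and can be treated separately. Take one of the finitely many remaining squares $I\times I'$, with $I$ to the left of $I'$. It suffices to define $\phi$ on it, with row and column means $1$, so that
$$\mathcal R(\phi):=\int_{I'}\Big|\int_I(\phi\kappa-\kappa^\sigma)\,dv\Big|\,dw$$
is arbitrarily small. We treat $\sigma=+$. For $\sigma=-$, use essential infima and sublevel sets below.

*Step 1: an approximate coupling.* Put $\Lambda=\log Q$, $g(t)=K(e^t)$ and $\bar g(t)=\overline K(e^t)$. By (F), the images under $\Lambda$ of Lebesgue measure on $I$ and on $I'$ have bounded, compactly supported densities $f_I$ and $f_{I'}$. For each dyadic interval $T\subset\mathbb R$ of length $2^{-N}$, the set
$$A_T=\{t\in T: g(t)\ge\operatorname{ess\,sup}_Tg-1/N\}$$
has positive measure. Define
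$$\nu_N=\sum_T\frac{|T|}{|A_T|}1_{A_T}.$$
On each $T$ the mean of $\nu_N$ is $1$, and the mean of $\nu_Ng$ is within $1/N$ of $\operatorname{ess\,sup}_Tg$. The step functions formed by these suprema converge to $\bar g$ boundedly and almost everywhere.

Let $(\theta_N,\theta)$ be either $(\nu_N,1)$ or $(\nu_Ng,\bar g)$. Then $\int\theta_N\chi\to\int\theta\chi$ for every continuous $\chi$ with compact support, and the integrals of $\theta_N$ over intervals of length $1$ are uniformly bounded. It follows that
$$\int f_{I'}(s)\Big|\int f_I(t)\,(\theta_N-\theta)(t-s)\,dt\Big|\,ds\to0. \tag{2}$$
Indeed, with $f_I$ replaced by such a $\chi$, this is dominated convergence. The replacement costs at most $C\|f_I-\chi\|_1$, because $\int f_{I'}(s)|\theta_N-\theta|(t-s)\,ds\le C$ uniformly in $t$ and $N$. The same argument applies with the roles of the two variables interchanged.

Put $\psi_N(v,w)=\nu_N(\Lambda(v)-\Lambda(w))$. By (2), $\mathcal R(\psi_N)\to0$, and the row and column means $u(v)$ and $\tilde u(w)$ of $\psi_N$ on $I\times I'$ tend to $1$ in $L^1$.

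*Step 2: exact marginals.* We use a rounding step as in [2]. Norms now refer to the uniform probability measures. Let
$$\psi_N'=\frac{\psi_N}{(1\vee u)(1\vee\tilde u)}.$$
Then $\|\psi_N-\psi'_N\|_1\le\|(u-1)_+\|_1+\|(\tilde u-1)_+\|_1\to0$, and the row and column means $u',\tilde u'$ of $\psi'_N$ are at most $1$. Set
$$\psi''_N(v,w)=\psi'_N(v,w)+\frac{(1-u'(v))(1-\tilde u'(w))}{1-\|\psi'_N\|_1},$$
with no correction if the denominator vanishes. This non-negative function has row and column means $1$. The added mass $1-\|\psi'_N\|_1$ tends to $0$. Since $\kappa$ is bounded, $\mathcal R(\psi''_N)\to0$.

Finally, fix a large $N$ and average $\psi''_N$ over the dyadic squares of side $2^{-q}$. This preserves the row and column means, and the averages converge to $\psi''_N$ in $L^1$ as $q\to\infty$. One large $q$ serves for all the squares $I\times I'$. ∎

**The sequence.** Fix an interval $S\subset(0,1)$, possibly empty, and positive integers $J_1,J_2,\dots$. A state is a point $z=(v,\xi,\zeta,\vartheta)\in(0,1)^4$, and we call $(\xi,\zeta,\vartheta)$ its *mark*. Its *sign* $\sigma(z)$ is $+$ if $\xi\in S$ and $-$ otherwise. Its *colour at lag $\ell$* is
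$$\mathsf c_\ell(z)=\big(\sigma(z),\lceil2^\ell\vartheta\rceil\big).$$

Enumerate the countably many quadruples $(\ell,\mathsf c,\mathsf c',s)$, where $\mathsf c\ne\mathsf c'$ are colours at lag $\ell$ and $1\le s\le J_\ell$. For each in turn, take a digit copula $\phi_{\ell,\mathsf c,\mathsf c',s}$ from Lemma 4.3, with $\eta=2^{-\ell}$ and with the signs of $\mathsf c$ and $\mathsf c'$. Choose $p_0$ each time so that all the ranges are pairwise disjoint.

For integers $i<j$ and $\ell=j-i$, define
$$\Phi_{ij}=\Phi_{ji}=\frac1{J_\ell}\sum_{s=1}^{J_\ell}\phi_{\ell,\mathsf c_\ell(z_i),\mathsf c_\ell(z_j),s}(v_i,v_j)\qquad\text{if }\mathsf c_\ell(z_i)\ne\mathsf c_\ell(z_j),$$
and $\Phi_{ij}=1$ otherwise. Thus two observations of different colours are coupled, however far apart they are, in one of $J_\ell$ possible ranges of digits. The averaging over these ranges is what makes the sequence mix.

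**Lemma 4.4.** *The products $\prod_{i<j;\ i,j\in T}\Phi_{ij}$, for finite $T\subset\mathbb Z$, are the finite-dimensional densities of a strictly stationary sequence $(Z_i)$ with uniform marginal law on $(0,1)^4$. If $T,T'$ are disjoint finite sets, and $A,B$ are bounded functions of $(Z_i)_{i\in T}$ and $(Z_l)_{l\in T'}$ respectively, then*
$$|\operatorname{Cov}(A,B)|\le\|A\|_2\|B\|_2\sum_{i\in T,\ l\in T'}\frac1{J_{|i-l|}}. \tag{3}$$
*For $j\notin T\cup T'$, inequality (3) also holds under the conditional law given $Z_j=z$.*

*Proof. Step 1: Riesz products.* Call $\pi=u_1\cdots u_r$ a Riesz product if each $u_a\ge0$ is $\mathcal D_{q_a}$-measurable, has conditional mean $1$ given $\mathcal D_{p_a}$ under Lebesgue measure, and the ranges $(p_a,q_a]$ are disjoint. Integrating out the factors from the finest range to the coarsest gives $\int\pi=1$.

Let $(p,q]$ be disjoint from all these ranges. The same calculation shows that the conditional mean of $\pi$ given $\mathcal D_q$ is $\prod_{q_a\le p}u_a$, which is $\mathcal D_p$-measurable. Hence, for a digit copula $\phi$ with range $(p,q]$,
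$$\int u(v)\phi(v,w)\pi(v)\,dv=\int u(v)\pi(v)\,dv\qquad\text{for all $w$ and all $\mathcal D_p$-measurable $u$}. \tag{4}$$
The analogous identity holds in the second variable.

*Step 2: consistency.* Fix all marks and an index $i$. The factors $\Phi_{il}$ for different $l$ use disjoint collections of ranges. This is clear when the lags differ. The pairs $(i-\ell,i)$ and $(i,i+\ell)$ have the same ordered pair of colours only if all three colours agree, and then both factors are $1$. Consequently, as a function of $v_i$, any product of distinct factors $\Phi_{il}$ is an average of Riesz products and has integral $1$.

For a finite graph $\Gamma$ with vertices in $\mathbb Z$, let $f_\Gamma$ be the product of $\Phi_{il}$ over its edges. We have shown that integrating out $z_i$ deletes the vertex $i$ and its edges. So $f_\Gamma$ is a probability density, and its marginals are the densities of the induced subgraphs. The complete graphs give a consistent, shift-invariant family. Kolmogorov's theorem yields $(Z_i)$.

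*Step 3: adding one edge.* Let $\Gamma$ have vertex set $T\cup T'$, and let $\Gamma'$ arise from it by adding an edge $\{i,l\}$ with $i\in T$ and $l\in T'$. Write $J=J_{|i-l|}$. We claim that
$$|\mathrm E_{\Gamma'}[AB]-\mathrm E_\Gamma[AB]|\le J^{-1}\big(\mathrm E_\Gamma[A^2]\,\mathrm E_\Gamma[B^2]\big)^{1/2}. \tag{5}$$
Freeze all variables except $v=v_i$ and $w=v_l$. Then $A=A(v)$, $B=B(w)$, and
$$f_\Gamma=f_{\Gamma\setminus\{i,l\}}\,\pi(v)\,\pi'(w),$$
where $\Gamma\setminus\{i,l\}$ is obtained by deleting both vertices. Here $\pi$ and $\pi'$ are averages of Riesz products that use none of the ranges of $\Phi_{il}$. It suffices to prove
$$\Big|\iint AB\,(\Phi_{il}-1)\,\pi\pi'\,dv\,dw\Big|\le J^{-1}\|A\|_{L^2(\pi)}\|B\|_{L^2(\pi')} \tag{6}$$
for single Riesz products $\pi,\pi'$. Averaging, integrating over the frozen variables and applying the Cauchy–Schwarz inequality then give (5).

If the colours agree, (6) is trivial. Otherwise let $\phi$, with range $(p,q]$, be one of the $J$ terms of $\Phi_{il}$. Write $A_p=\mathrm E_\pi[A\mid\mathcal D_p]$ and $\Delta A=A_q-A_p$, and define $B_p$ and $\Delta B$ likewise under $\pi'$. In $\iint AB\phi\pi\pi'$ we may replace $AB$ by
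$$A_qB_q=A_pB_q+\Delta A\,B_p+\Delta A\,\Delta B.$$
By (4), the first term integrates to $\int A\pi\int B\pi'$ and the second to $0$. Also by (4), the density $\phi\pi\pi'$ has marginals $\pi$ and $\pi'$. Therefore
$$\Big|\iint AB(\phi-1)\pi\pi'\Big|\le\|\Delta A\|_{L^2(\pi)}\|\Delta B\|_{L^2(\pi')}.$$
The $J$ ranges are disjoint, so the corresponding martingale increments $\Delta A$ are orthogonal, and so are the $\Delta B$. Summing over the $J$ terms and using the Cauchy–Schwarz inequality proves (6).

*Step 4: adding all edges.* Start from the union of the complete graphs on $T$ and on $T'$, under which $A$ and $B$ are independent. Add the edges between $T$ and $T'$ one at a time. By Step 2, the laws of $A$ and of $B$ never change. Summing (5) gives (3).

For the conditional version, start from the union of the complete graphs on $T\cup\{j\}$ and $T'\cup\{j\}$, and keep $z_j=z$ fixed throughout. The marginal density of $z_j$ is $1$ for every graph, so $f_\Gamma$ with $z_j=z$ is the conditional density. The argument is otherwise unchanged. ∎

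## 5 Proofs

### Proof of Theorem 3.1

For (a), put $k=nF(h_n)$. Apply Lemma 4.2(b) to $(Y_i-m(x))K(D_i/h_n)$ and to $K(D_i/h_n)$. The first variable has mean $o(k/n)$ by (M), and the second has mean at least $C_1k/n$. This proves (a).

For (b), choose $a,\delta>0$ with $2/(b+1)<a<\gamma-2\delta$, and put $\ell=\lceil n^a\rceil$. Let $Y_i'=Y_i1_{\{|Y_i|\le n^\delta\}}$ and $\epsilon_i=Y'_i-\mathrm E[Y'_i\mid X_i]$. By (M), $\mathrm E[Y'_i\mid X_i]\to m(x)$ uniformly on $\{D_i\le h_n^*\}$. The denominator of the estimate is at least $C_1k$, and $H$ is one of the $D_j$. By Lemma 4.2(a) and (c), it suffices to show
$$\frac1k\max_{j\le n:\ D_j\le h_n^*}\Big|\sum_{i\le n}\epsilon_iK(D_i/D_j)\Big|\to0\quad\text{a.co.} \tag{7}$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Sort the blocks into three classes by their number modulo $3$. Restrict $i$ to one class and $j$ to one class, and delete the blocks of a class different from both. What remains consists of runs of length at most $2\ell$, separated by gaps of length $\ell$. By the standard blocking bound (see [19]), their joint law differs from the product of their laws by at most $C(n/\ell)\beta(\ell)=O(n^{1-a(b+1)})$ in total variation. This is summable.

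Under the product law, fix $j$ and condition on its run, with $D_j\le h_n^*$. This run contributes $O(\ell n^\delta)=o(k)$ to the sum. The other runs contribute independent centred variables, bounded by $C\ell n^\delta$, with total variance at most $C\ell n^{2\delta}k$. By Bernstein's inequality, their sum exceeds $\varepsilon k$ in absolute value with probability at most $2\exp(-c\varepsilon^2k/(\ell n^{2\delta}))$, for $\varepsilon\le1$. A union bound over $j$ under the product law, followed by the total variation bound for each of the nine pairs of classes, gives (7). ∎

### Proof of Theorem 3.2

Put $h_n=Q(k/n)$. Under (F1) or (F2), $\limsup_{h\to0}F(uh)/F(h)<1$ for each $u<1$. Lemma 4.2(c) therefore gives $H/h_n\to1$ a.co.

Let $g$ be continuous on $[0,1]$, extended by $g(1)$ to the right, and let $\psi(y)$ be $(y-t)_+$ or $(t-y)_+$. We claim that
$$\frac1k\sum_{i\le n}\psi(Y_i)\,g(D_i/H)\,1_{\{D_i\le H\}}\to\int\psi\,dG\int g\,d\mu\quad\text{a.co.} \tag{8}$$
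With $h_n$ in place of $H$, this follows from Lemma 4.2(b), Condition (M) and the weak convergence of $\mu_{h_n}$. Replacing $g(D_i/h_n)$ by $g(D_i/H)$ has a vanishing effect, since $g$ is uniformly continuous and $H/h_n\to1$. Replacing the indicator changes the left side, almost completely, by at most
$$\frac Ck\sum_{i\le n}(1+|Y_i|)\,1_{\{|nF(D_i)/k-1|\le\varepsilon\}}.$$
By Lemma 4.2(b) this is at most $C\varepsilon$ a.co. As $\varepsilon$ is arbitrary, (8) follows.

Now let $t>e(U/L)$, so that $U\int(y-t)_+dG<L\int(t-y)_+dG$. By semicontinuity, there are continuous functions with $0\le g^-\le\underline K\le\overline K\le g^+$ on $[0,1]$ and
$$\int g^+d\mu\int(y-t)_+\,dG<\int g^-d\mu\int(t-y)_+\,dG.$$
By (P), almost surely $g^-(D_i/H)\le K(D_i/H)\le g^+(D_i/H)$ whenever $D_i<H$. The single index with $D_i=H$ is negligible by Lemma 4.2(a). Hence (8) gives $\sum_i(Y_i-t)K(D_i/H)<0$ a.co., that is, $\hat m_{\text{k-NN}}(x)<t$ a.co. The case $t<e(L/U)$ is symmetric. ∎

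### Proof of Theorem 3.3

We use (F1) only through its consequence
$$\int\overline K\,d\mu_h\to U,\qquad\int\underline K\,d\mu_h\to L\qquad(h\to0). \tag{9}$$
The proof thus applies whenever (F), (K), (M) and (9) hold with some numbers $U$ and $L$.

*Step 1: the observations.* We may assume that $(a_j)$ is non-increasing and $a_j\le2^{-j}$. Take the sequence $Z_i=(V_i,\xi_i,\zeta_i,\vartheta_i)$ of Lemma 4.4 with $J_\ell=\lceil\ell2^\ell/a_\ell\rceil$. The interval $S$ will be chosen in Step 4.

Since $E$ is standard Borel, there is a measurable map $\chi$ such that $X_i=\chi(V_i,\zeta_i)$ has the law of $X$ and $D_i=Q(V_i)$ almost surely. Put $Y_i=G_{X_i}^{-1}(\xi_i)$. Then $(X_i,Y_i)$ is strictly stationary and has the prescribed marginal law.

At most $\ell$ pairs of indices at distance $\ell$ join the past to the future. By (3) and approximation in $L^2$,
$$\rho(j)\le\sum_{\ell\ge j}\ell/J_\ell\le a_j.$$
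This proves (i). The bound holds for $(Z_i)$ itself, so Lemma 4.2 applies for every $\gamma$. It also holds conditionally on any single state.

The pair $(Z_i,Z_j)$ has density $\Phi_{ij}$, which gives (P). The square $(0,u]^2$ meets each off-diagonal dyadic square, if at all, in a rectangle with one full side. Every digit copula from Lemma 4.3 therefore has integral $u^2$ over $(0,u]^2$. With $u=F(h)$ this gives the identity in (ii).

Moreover, $\Phi_{ij}$ depends on $\xi_i$ and $\xi_j$ only through the signs. Given the signs and the other coordinates of $Z_i$ and $Z_j$, the variables $\xi_i$ and $\xi_j$ are independent, each uniform on $S$ or on $S^c$. This gives the inequality in (ii), where $C^{-1/2}$ is the smallest non-zero number among $|S|$ and $|S^c|$.

*Step 2: conditional means of the weights.* Let $y:(0,1)\to[0,1]$ be measurable, and put
$$W_{ij}=y(\xi_i)K(D_i/D_j),\qquad \Psi(w)=\int_Sy\cdot\int\kappa^+(v,w)\,dv+\int_{S^c}y\cdot\int\kappa^-(v,w)\,dv.$$
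We have $\int\kappa^+(v,w)\,dv=w\int\overline K\,d\mu_{Q(w)}$, and likewise for $\kappa^-$. Thus $0\le\Psi(w)\le C_2w$, and by (9),
$$\frac{\Psi(w)}w\to U\int_Sy+L\int_{S^c}y\qquad(w\to0). \tag{10}$$

For $i\ne j$ let $R_{ij}=|\mathrm E[W_{ij}\mid Z_j]-\Psi(V_j)|$. At $Z_j=z_j$ this is the absolute value of
$$\int y(\xi_i)\Big(\Phi_{ij}\,\kappa(v_i,v_j)-\kappa^{\sigma(z_i)}(v_i,v_j)\Big)\,dz_i .$$
Fix both marks. If the colours differ, apply (1) to each term of $\Phi_{ij}$, using the first inequality when $i<j$ and the second when $i>j$. The pairs of marks with equal colours have measure at most $2^{-|i-j|}$, and there the integrand is bounded by $C_2$. Hence
$$\mathrm E R_{ij}\le(1+C_2)\,2^{-|i-j|}. \tag{11}$$

*Step 3: concentration for every possible bandwidth.* Let $\ell_n=\lceil\log^2n\rceil$. Let $\mathcal E_j$ be the event that the sum of $R_{ij}$ over all $i\le n$ with $|i-j|>\ell_n$ is at most $1$. It depends only on $Z_j$, and $\mathrm P(\mathcal E_j^c)\le C2^{-\ell_n}$ by (11).

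Condition on a value of $Z_j$ in $\mathcal E_j\cap\{V_j\le2k/n\}$. Then
$$\Big|\sum_{i\le n}\mathrm E[W_{ij}\mid Z_j]-n\Psi(V_j)\Big|\le C\ell_n,$$
and in particular the conditional means sum to at most $Ck$. The conditional covariance of $W_{ij}$ and $W_{lj}$ is at most $C_2\mathrm E[W_{ij}+W_{lj}\mid Z_j]$ in absolute value. By Lemma 4.4 it is also at most $C2^{-|i-l|}$. Use the first bound for $|i-l|\le\ell_n$ and the second otherwise. The absolute conditional covariances then sum to at most $Ck\ell_n$.

The conditional mixing coefficients decay geometrically, uniformly in $Z_j$. Apply Lemma 4.1 with $\lambda=k^{3/4}$ and large fixed $b$ and $r$. It shows that
$$\Big|\sum_{i\le n}W_{ij}-n\Psi(V_j)\Big|\le Ck^{3/4} \tag{12}$$
except with conditional probability $O(n^{-3})$, uniformly in $j$ and in the value of $Z_j$. By a union bound, almost completely (12) holds for all $j\le n$ with $V_j\le2k/n$ at once.

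We may therefore take $j$ to be the $k$-th neighbour. Then $V_j=F(H)$, and $nV_j/k\to1$ a.co. by Lemma 4.2(c). With (10) we obtain
$$\frac1k\sum_{i\le n}y(\xi_i)K(D_i/H)\to U\int_Sy+L\int_{S^c}y\quad\text{a.co.} \tag{13}$$
By linearity, (13) holds for every bounded measurable $y$.

*Step 4: the limit.* Choose a bounded $y$ with $\int_0^1|y-G^{-1}|<\varepsilon$. Weak convergence and bounded second moments give $\int_0^1|G_{x'}^{-1}-G^{-1}|\to0$ as $d(x,x')\to0$. Lemma 4.2(b), applied to $|Y_i-y(\xi_i)|1_{\{D_i\le h_n^*\}}$, yields
$$\frac1k\sum_{i\le n}|Y_i-y(\xi_i)|\,K(D_i/H)\le3C_2\varepsilon\quad\text{a.co.}$$
Use (13) for this $y$ and for the constant $1$. As $\varepsilon$ is arbitrary,
$$\hat m_{\text{k-NN}}(x)\to t(S):=\frac{U\int_SG^{-1}+L\int_{S^c}G^{-1}}{U|S|+L|S^c|}\quad\text{a.co.}$$

For $S=(s,1)$, the value $t(S)$ is continuous in $s\in[0,1]$ and equals $m(x)$ at $s=0$. At $s=G(e(U/L))$ it equals $e(U/L)$, by the equation defining the expectile. In the same way, the intervals $S=(0,s)$ give every value between $e(L/U)$ and $m(x)$. So $S$ can be chosen with $t(S)=t$. The sequence does not depend on $k$, which proves (iii). ∎

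### Proof of Corollary 3.4

Since $G$ is not a point mass, $\mathcal I(U/L)=\{m(x)\}$ if and only if $U=L$. By Theorems 3.2 and 3.3, each of statements 1 and 2 is thus equivalent to $U=L$. Under (F1), this means $\overline K=\underline K$ almost everywhere.

By semicontinuity, $\overline K$ is continuous on $[0,1]$ at every point where the envelopes agree. If they agree almost everywhere, $\overline K$ is therefore a Riemann integrable version of $K$. Conversely, the envelopes agree at every continuity point of a Riemann integrable version, hence almost everywhere. ∎

### Proof of Theorem 3.5

Let $K_0$ satisfy (K) and take only the values $C_1$ and $C_2$ on $[0,1]$, each on a set of positive measure in every subinterval. Its envelopes are constant on $[0,1]$, so (9) holds with $U=C_2$ and $L=C_1$ for every $F$. Take the sequence constructed above for $K_0$ and $t$. We smooth $K_0$ without changing the limit.

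By (F2) and a diagonal argument, there are positive numbers $\delta_n\to0$ with
$$\sup_{0<h\le Q(2/\log n)}\frac{F((1-\delta_n)h)}{F(h)}\to0. \tag{14}$$
By (P), there are $\varepsilon_n>0$ such that every Borel set $N$ with $|N|\le\varepsilon_n$ satisfies
$$\mathrm P\big(D_i/D_j\in N\text{ for some distinct }i,j\le n\big)\le n^{-2}.$$

Each interval $T_r=[1-2^{-r},1-2^{-r-1}]$, $r\ge0$, meets $[1-\delta_n,1)$ for only finitely many $n$. On $T_r$, approximate $\{K_0=C_2\}$ by a finite union of intervals and smooth the jumps. This gives a smooth function $K:T_r\to[C_1,C_2]$, equal to $C_1$ near the endpoints, with $|\{K\ne K_0\}\cap T_r|\le2^{-r-1}\varepsilon_n$ for those $n$. Put $K(1)=K_0(1)$ and $K=0$ outside $[0,1]$. Then $K$ is smooth on $[0,1)$, and
$$|\{K\ne K_0\}\cap[1-\delta_n,1)|\le\varepsilon_n\quad\text{for all }n.$$

Almost completely, the weights $K(D_i/H)$ and $K_0(D_i/H)$ therefore differ only when $D_i\le(1-\delta_n)h_n^*$. For $k\le n/\log n$, Lemma 4.2(b) and (14) give
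$$\frac1k\sum_{i\le n}(1+|Y_i|)\,1_{\{D_i\le(1-\delta_n)h_n^*\}}\to0\quad\text{a.co.}$$
So the estimates with kernels $K$ and $K_0$ have the same limit $t$. ∎

### Proof of Theorem 3.6

Take the sequence constructed for the kernel $K_0$ of the preceding proof and for $t=e(C_2/C_1)>m(x)$. This needs only (F) and (M). Put
$$N_n(K)=\frac1k\sum_{i\le n}(Y_i-m(x))K(D_i/H).$$
There are no ties, so the denominator of the estimate lies between $C_1k$ and $C_2k$. Hence $|\hat m_{\text{k-NN}}(x)-m(x)|\ge|N_n(K)|/C_2$, and $\mathrm P(|N_n(K_0)|>c_0)\to1$ for some $c_0>0$.

For $\nu\in\mathbb N$, let $O_\nu$ be the set of $K\in\mathcal K$ such that
$$\mathrm P\big(|N_n(K)|>C_2r_n\big)>1-1/\nu\quad\text{for some }n\ge\nu.$$
This set is open, by Fatou's lemma and the pathwise continuity of $N_n$. By Baire's theorem, it remains to show that it is dense.

Let $K\in\mathcal K$ and $\varepsilon\in(0,1)$. Choose $n\ge\nu$ with
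$$\mathrm P(|N_n(K_0)|>c_0)>1-\frac1{2\nu},\qquad\frac{3C_2r_n}{c_0\varepsilon}<\frac1{2\nu}.$$
The kernel $K_0$ is an almost everywhere limit of elements of $\mathcal K$ that take the value $K_0(1)$ at $1$. By (P), the first inequality therefore holds for some $K_1\in\mathcal K$ in place of $K_0$.

Let $K^\theta=(1-\theta)K+\theta K_1$. The map $\theta\mapsto N_n(K^\theta)$ is affine. If its absolute value is at most $C_2r_n$ at two points $\theta\neq\theta'$ of $[0,1]$, then $|N_n(K_1)|\le3C_2r_n/|\theta-\theta'|$. On the event $|N_n(K_1)|>c_0$, these points thus form a set of measure at most $3C_2r_n/c_0$. By Fubini's theorem, some $\theta\in(0,\varepsilon)$ satisfies
$$\mathrm P\big(|N_n(K^\theta)|\le C_2r_n\big)<1/\nu.$$
Then $K^\theta\in O_\nu$ and $\|K^\theta-K\|_\infty\le C_2\varepsilon$. ∎

## 6 Applications and Related Results

### Applications

Conditions (F) and (F1) hold in a Euclidean space, with $\tau$ equal to the dimension, if $X$ has a bounded density that is continuous and positive at $x$. Condition (F2) holds if $F(h)\sim\exp(-h^{-a})$ with $a>0$, the case discussed in [15].

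If $Y-m(X)$ is a random sign independent of $X$, then $e(\theta)=m(x)+(\theta-1)/(\theta+1)$. In the polynomial case, Theorems 3.2 and 3.3 then give the largest asymptotic error as exactly
$$\frac{U-L}{U+L}.$$
In the example of the introduction, $\overline K=K$ and $\underline K=1_{[0,1]}$. So $U=3/2$, $L=1$, and the possible limits fill $[-1/5,1/5]$.

Under (F), (F1), (K), (M), (B) and (A), the defect disappears if $H$ is rounded up to an integer power of $2$. Indeed, $H/Q(k/n)\to1$ a.co., so almost completely the rounded bandwidth takes one of two deterministic values of order $Q(k/n)$. Theorem 3.1(a) applies to both.

### Related Results

A robust k-NN estimate is proposed in [15, Section 6]. The local median does not avoid the bias found here. In the setting of Theorem 3.3, let $G$ be continuous and strictly increasing, and take $S=(s,1)$ with $s=U/(U+L)$. By (13), the normalised weight of $\{i:\xi_i\le u\}$ converges a.co. to a continuous, strictly increasing function of $u$. At $u=s$ its value is
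$$\frac{Ls}{Ls+U(1-s)}=\frac12.$$
Since $G_{x'}^{-1}\to G^{-1}$ pointwise, the kernel-weighted median of the responses converges a.co. to $G^{-1}(U/(U+L))$. This is the conditional median only if $U=L$.

The construction also applies to U-statistics. Let $D$ be uniform on $[0,1]$, take the kernel $K_0$ and $S=(0,1)$, and put $g(u,v)=K_0(u/v)+K_0(v/u)$. Off the diagonal we have $g\le C_2$, and (11) with $y=1$ gives
$$\mathrm E\,[C_2-g(D_i,D_j)]\le C2^{-|i-j|}.$$
Hence $\binom n2^{-1}\sum_{i<j\le n}g(D_i,D_j)\to C_2$ in $L^1$, whereas $\iint g<C_2$. In the law of large numbers of [1] for bounded measurable kernels, β-mixing therefore cannot be replaced by ρ-mixing at any positive rate, even when all finite-dimensional laws have densities.

Two questions are not settled here. We do not determine which modulus of continuity of the kernel restores the rate known for independent data. Also, our examples satisfy the condition of [15] on joint small ball probabilities, but we claim no bound on their pair densities that is uniform in the lag. The characterisation may be different under that stronger hypothesis.

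## References

[1] Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T., and Weiss, B. Strong laws for L- and U-statistics. *Transactions of the American Mathematical Society 348* (1996), 2845–2866.

[2] Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems 30* (2017).

[3] Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics 54* (2014), 41–48.

[4] Bouka, S. Spatial functional k-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921, 2026.

[5] Bradley, R. C. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys 2* (2005), 107–144.

[6] Burba, F., Ferraty, F., and Vieu, P. k-Nearest Neighbour method in functional nonparametric regression. *Journal of Nonparametric Statistics 21* (2009), 453–469.

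[7] Collomb, G. Estimation de la régression par la méthode des k points les plus proches avec noyau : quelques propriétés de convergence ponctuelle. In *Lecture Notes in Mathematics 821*, Springer, 1980, pp. 159–175.

[8] Dehling, H., Giraudo, D., and Volný, D. Some remarks on the ergodic theorem for U-statistics. arXiv:2302.04539, 2023.

[9] Dehling, H., and Wendler, M. Central limit theorem and the bootstrap for U-statistics of strongly mixing data. *Journal of Multivariate Analysis 101* (2010), 126–137.

[10] Dony, J., and Einmahl, U. Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *IMS Collections 5* (2009), 308–325.

[11] Ferraty, F., and Vieu, P. *Nonparametric Functional Data Analysis.* Springer, New York, 2006.

[12] Gao, Y., Hou, Y., and Lin, Z. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

[13] Lu, Z., and Cheng, P. Strong consistency of nearest neighbor kernel regression estimation for stationary dependent samples. *Science in China Series A 41* (1998), 918–926.

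[14] Moore, D. S., and Yackel, J. W. Consistency properties of nearest neighbor density function estimators. *The Annals of Statistics 5* (1977), 143–154.

[15] Müller, S., and Dippon, J. k-NN kernel estimate for nonparametric functional regression in time series analysis. Preprint 2011/014, Fachbereich Mathematik, Universität Stuttgart, 2011.

[16] Newey, W. K., and Powell, J. L. Asymmetric least squares estimation and testing. *Econometrica 55* (1987), 819–847.

[17] Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin, 2017.

[18] Talagrand, M. Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. *Annales de l'Institut Fourier 32* (1982), 39–69.

[19] Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability 22* (1994), 94–116.
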